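# Factor Scores without Moment Constraints: The Price of a Robust First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the elliptical factor model with $p$ series, $n$ independent dates and a fixed number $m$ of pervasive factors. He, Kong, Yu and Zhang estimate the factor scores by least squares on Kendall's tau loadings, with squared error $O_p(1/p+1/n^2)$. We determine when the second term is needed. Let $n\to\infty$ and $p/n^2\to\infty$. For every consistent loading estimator in the span of the data, we show that the mean standardized score error is, to first order, $1/n$ times the excess of the loading error over that of an oracle regression. No such estimator with bounded sensitivity avoids the term $1/n^2$, whatever rotation is applied. In particular, on Gaussian data the Kendall's tau scores are worse than principal components by an unbounded factor. An instrumental-variable second step removes the term and attains the optimal rate $1/p$ as $n,p\to\infty$ at any relative speed. For fixed $n>m$, the rate $1/p$ is attainable if $(n-m)^2>n+m$ or $(n,m)=(3,1)$. In all other cases no estimator is consistent throughout the model.

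## 1 Introduction

A large factor model summarizes a panel by a few latent factors, and in forecasting and asset pricing the factor scores are often its main output. They are usually found in two steps: estimate the loadings, then regress each cross-section on them by ordinary least squares (OLS). Principal component analysis (PCA) has this form. So does the robust two-step (RTS) procedure of He, Kong, Yu and Zhang (2022, henceforth HKYZ), which takes its loadings from the spatial Kendall's tau matrix. Assuming ellipticity but no moments, HKYZ prove that, for a suitable rotation $\hat H$,
$$\|\hat H\hat f_t-f_t\|^2=O_p\Big(\frac1p+\frac1{n^2}\Big),\tag{1.1}$$
and they recommend RTS as a safe substitute for PCA. The first term in (1.1) would be present even with known loadings. The second dominates in short, wide panels. This article asks whether it is necessary.

Earlier work falls into two groups. The first treats heavy tails and gives upper bounds. Besides HKYZ, it includes Fan, Liu and Wang (2018) and Han and Liu (2018) on covariance and eigenspace estimation. It also includes the divide-and-conquer estimator of Cen, Yan and Cho (2026), whose OLS scores are shown to have squared error $O_p(1/p+1/n)$.

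The second group treats short panels or unequal noise variances under moment conditions. Bai (2003) proves asymptotic normality of PCA scores when $\sqrt p/n\to0$. PCA is consistent for fixed $n$ if the errors are serially uncorrelated and equally variable at all dates (Connor and Korajczyk, 1986; Bai, 2003). Jones (2001) and Fortin, Gagliardini and Scaillet (2023) allow date-specific variances by applying classical factor analysis to the $n\times n$ Gram matrix. Zhang, Cai and Wu (2022) and Yan, Chen and Fan (2024) remove the analogous bias under light tails and incoherence. These results do not say whether robustness of the first step forces an error in the second.

It does, for the following reason. The estimated loadings contain a share of the error vector of date $t$, so OLS at date $t$ partly regresses this vector on itself. The resulting bias is $1/n$ times the influence of that date on the first step. A bias that is linear in $f_t$ disappears into the rotation, as happens for PCA on Gaussian data. A bounded influence, however, is linear only if it is zero, and consistency rules out zero.

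The contributions are as follows. The first two concern the regime $n\to\infty$, $p/n^2\to\infty$.

Firstly, for consistent first steps in the span of the data, we prove an asymptotic identity between the score error and the inefficiency of the loadings (Theorem 3.1).

Secondly, the term $1/n^2$ cannot be removed by any such first step of bounded sensitivity (Theorem 3.2). Hence (1.1) is sharp. For normal scale mixtures with white errors and Gaussian random loadings, the span condition is not needed. The conflict between bounded influence and efficiency goes back to Hampel (1974). Our argument for random loadings is related to the fingerprinting method of Dwork et al. (2015).

Thirdly, changing the second step removes the term (Theorem 3.3). The new scores are asymptotically equivalent to OLS on the true loadings, with no moment condition and no condition linking $n$ and $p$. Instruments were used in factor analysis by Madansky (1964), and cross products of subsamples in high-dimensional PCA by Yata and Aoshima (2010).

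Finally, we find exactly which fixed numbers of dates allow consistent scores (Theorem 3.4). The answer involves the bound of Ledermann (1937). Generic identification on the two sides of that bound is known (Shapiro, 1985; Bekker and ten Berge, 1997). On the bound itself, Wilson and Worcester (1939) gave an ambiguous example with six variables and three factors. We show that ambiguity has positive probability at every boundary case with $m>1$, a statement that we have not seen in the literature.

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\lambda_j$ is the $j$th largest eigenvalue, and $P_X$ is the projector onto the column space $\mathrm{col}(X)$. We write $a\asymp b$ if $a=O_p(b)$ and $b=O_p(a)$. The positive constants $c$ and $C$ may change from line to line.

Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 applies them to a design used by HKYZ, and Section 5 discusses their limits. The proofs are in the Appendix.

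## 2 Methodology

### 2.1 Elliptical factor model and error measures

We observe
$$y_t=Lf_t+\epsilon_t\in\mathbb R^p,\qquad f_t=w_tg_t,\qquad \epsilon_t=w_tAe_t,\qquad t=1,\dots,n.$$
Here $(g_t,e_t)\sim N(0,I_{m+p})$, the scale $w_t$ is positive and random, and $\Sigma_\epsilon=AA^\top$. We call the model a *scale mixture* if $w_t$ is independent of $(g_t,e_t)$. Gaussian data have $w_t=1$, and multivariate $t_\nu$ data have $w_t^2\sim\nu/\chi^2_\nu$. Put
$$\tau=\frac{\operatorname{tr}\Sigma_\epsilon}{p},\qquad \Xi=\frac{L^\top L}{p\tau},\qquad U=L(L^\top L)^{-1/2},\qquad \Pi=I_p-UU^\top .$$
Thus $\Xi$ is the signal-to-noise matrix.

For loadings normalized by $\hat L^\top\hat L=pI_m$, and for scores $\hat F=(\hat f_1,\dots,\hat f_n)^\top$, the errors are
$$\mathcal E=\frac1p\|\Pi\hat L\|_F^2,\qquad 
\mathcal R=\min_{H\in\mathbb R^{m\times m}}\frac1n\sum_{t=1}^n\frac{\|\Xi^{1/2}(H\hat f_t-f_t)\|^2}{w_t^2}.$$
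The first is the sum of the squared sines of the angles between the true and estimated loading spaces. In the second, division by $w_t^2$ keeps a few extreme dates from dominating the average. The minimum allows a rotation chosen with knowledge of the true factors.

### 2.2 Two-step procedures

A *first step* is any measurable estimator $\hat L$ with $\hat L^\top\hat L=pI_m$. Its OLS scores are $\hat f_t=\hat L^\top y_t/p$. Write $\hat P=P_{\hat L}$. We say that the first step is

- *consistent* if $\mathcal E=o_p(1)$;
- *spanned by the data* if $\mathrm{col}(\hat L)\subset\mathrm{span}(y_1,\dots,y_n)$ with probability tending to one;
- *$\gamma$-stable*, for a constant $\gamma$, if there are rank-$m$ projectors $\hat P_{(t)}$, each computed without $y_t$, such that $\max_t\|\hat P-\hat P_{(t)}\|\le\gamma/n$ with probability tending to one.

Stability is a weak form of bounded sensitivity. It holds whenever deleting or replacing one observation moves the estimate by at most $\gamma/n$.

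RTS takes $\sqrt p$ times the $m$ leading eigenvectors of
$$\hat K=\frac{2}{n(n-1)}\sum_{s<t}\frac{(y_s-y_t)(y_s-y_t)^\top}{\|y_s-y_t\|^2}.$$
A *block estimator* replaces $\hat K$ by the average of the projectors onto the spans of $\lfloor n/h\rfloor$ disjoint blocks of $h$ observations, with $h$ fixed. The case $h=1$ is spatial sign PCA, and $h\ge m$ gives the estimator of Cen, Yan and Cho (2026).

### 2.3 Two alternatives to least squares

For growing $n$, split the dates into sets $\mathcal I_0,\mathcal I_1,\mathcal I_2$ whose sizes differ by at most one. Let $\hat L_j$ be the RTS loadings computed from $\mathcal I_j$. The instrumental-variable (IV) scores are
$$\tilde f_t=(\hat L_j^\top\hat L_0)^{-1}\hat L_j^\top y_t,\qquad j=1\text{ if }t\notin\mathcal I_1,\quad j=2\text{ if }t\in\mathcal I_1.\tag{2.1}$$
The instrument $\hat L_j$ is independent of $(y_t,\hat L_0)$. The regressor $\hat L_0$ is the same at all dates, so all the scores share one rotation.

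For fixed $n$, apply the minimum residual method of Harman and Jones (1966) to the angles between dates:
$$(\hat b_1,\dots,\hat b_n)\in\mathop{\rm argmin}_{b_t\in\mathbb R^m,\ \|b_t\|\le1}\ \sum_{s\ne t}\Big(\frac{y_s^\top y_t}{\|y_s\|\|y_t\|}-b_s^\top b_t\Big)^2,\qquad \check f_t=\frac{\|y_t\|}{\sqrt p}\,\hat b_t.\tag{2.2}$$

## 3 Theoretical results

**Assumption A.** The triples $(w_t,g_t,e_t)$ are i.i.d., and $m$ is fixed and known. The radius $w_t\|(g_t,e_t)\|$ is independent of the direction of $(g_t,e_t)$, and $w_t=O_p(1)$.

**Assumption B.** $L^\top L/p\to V$ for a positive definite matrix $V$.

**Assumption C.** The eigenvalues of $\Sigma_\epsilon$ lie in a fixed interval $[c_2,c_1]\subset(0,\infty)$.

These are the assumptions of HKYZ with a nonzero radius. We do not need their scale normalization or distinct eigenvalues of $V$. By the *random design* we mean a scale mixture with $A=I_p$ in which the rows of $L$ are i.i.d. $N(0,V)$, independent of everything else.

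The first theorem expresses the error of the second step through that of the first.

**Theorem 3.1.** *Let Assumptions A–C hold, $n\to\infty$ and $p/n^2\to\infty$. For every first step that is consistent and spanned by the data, the OLS scores satisfy*
$$n\mathcal R=\mathcal E-\frac{\operatorname{tr}\Xi^{-1}}{n}+o_p(\mathcal E).$$

To first order, $\operatorname{tr}\Xi^{-1}/n$ is the loading error of the infeasible regression of $y_t$ on the true $f_t$ with weights $w_t^{-2}$. So in this class $\mathcal R=o_p(n^{-2})$ if and only if the first step is as efficient as that oracle. The next theorem shows that stability is incompatible with $\mathcal R=o_p(n^{-2})$.

**Theorem 3.2.** *Let $n\to\infty$ and $p/n^2\to\infty$, and let the first step be consistent and $\gamma$-stable. Suppose that either*

*(i) Assumptions A–C hold and the first step is spanned by the data, or*

*(ii) the data follow the random design.*

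*Then the OLS scores satisfy*
$$n^2\mathcal R\ \ge\ \mathbb E_g\big(\|\Xi^{-1/2}g\|-\gamma\big)_+^2-o_p(1),\qquad g\sim N(0,I_m).\tag{3.1}$$
*Moreover, there is $c>0$ such that, with probability tending to one, every $m\times m$ matrix $H$ has $\|H\hat f_t-f_t\|\ge cw_t/n$ for at least $cn$ dates $t$.*

**Corollary 3.1.** *Let Assumptions A–C hold.*

*(a) If $n\to\infty$ and $p/n^2\to\infty$, the conclusions of Theorem 3.2 hold, for some $\gamma$, for RTS and for each block estimator. For RTS, $\mathcal R\asymp n^{-2}$. If also $1/w_t=O_p(1)$, then for some $c>0$ the RTS scores satisfy*
$$\liminf\mathbb P\big(\|\hat H\hat f_t-f_t\|\ge c/n\big)>0$$
*for each $t$ and every random $\hat H$ that is invariant under permutations of the dates, such as that of HKYZ.*

*(b) For Gaussian data, PCA has $\mathcal R=O_p(1/p)$ as $p\to\infty$, whether $n>m$ is fixed or growing.*

Thus, on Gaussian panels with $n\to\infty$ and $p/n^2\to\infty$, replacing PCA by RTS multiplies the score error by a factor of order at least $p/n^2$. The IV scores avoid this loss. Let $f_t^\circ=(L^\top L)^{-1}L^\top y_t$ be the OLS score on the true loadings.

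**Theorem 3.3.** *Let Assumptions A–C hold and let $n,p\to\infty$ at any relative speed.*

*(a) With $\hat H=(L^\top L)^{-1}L^\top\hat L_0$, we have $\hat H^\top V\hat H\to I_m$ in probability, and the scores (2.1) satisfy*
$$w_t^{-2}\|\hat H\tilde f_t-f_t^\circ\|^2=O_p\Big(\frac1{np}+\frac1{p^3}\Big),$$
*both for each $t$ and on average over $t$. Consequently*
$$\|\hat H\tilde f_t-f_t\|^2=O_p(1/p),\qquad p\mathcal R\le\operatorname{tr}(U^\top\Sigma_\epsilon U)/\tau+o_p(1).$$

*(b) In a scale mixture, every score estimator satisfies $p\mathcal R\ge m\lambda_p(\Sigma_\epsilon)/\tau-o_p(1)$, even if it is given $L$, $\Sigma_\epsilon$ and all the $w_t$.*

The constants in (a) and (b) agree when $\Sigma_\epsilon=I_p$. Also, $(f_t^\circ-f_t)/w_t$ is exactly Gaussian. Hence (a) gives a normal approximation for $\sqrt p(\hat H\tilde f_t-f_t)/w_t$ without the condition $\sqrt p/n\to0$.

Since $n$ may grow arbitrarily slowly in Theorem 3.3, it remains to ask how small it can be.

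**Theorem 3.4.** *Fix $n>m\ge1$ and let $p\to\infty$.*

*(a) If $(n-m)^2>n+m$ or $(n,m)=(3,1)$, the scores (2.2) satisfy $\mathcal R=O_p(1/p)$ under Assumptions A–C.*

*(b) For any other pair $(n,m)$, fix $V$, take $\Sigma_\epsilon=I_p$, and take a scale mixture in which $w_t$ has a fixed positive density on $(0,\infty)$. Then for every score estimator there is a sequence of loadings satisfying Assumption B along which $\mathcal R$ does not tend to zero in probability.*

Part (b) covers every multivariate $t$ law, even with known degrees of freedom.

## 4 Example: the baseline design of HKYZ

The Gaussian and symmetric $t_\nu$ cases of Scenario A in HKYZ are the random design with $m=3$ and $V=I_3$. Let $n\to\infty$ and $p/n^2\to\infty$. Every consistent $\gamma$-stable first step followed by OLS then has
$$n^2\mathcal R\ge\mathbb E(\chi_3-\gamma)_+^2-o_p(1),$$
whereas the IV scores have $p\mathcal R\to3$, which is optimal. This does not conflict with the simulations of HKYZ, where $p\le250$ and $n\ge100$.

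For fixed $n$, Corollary 3.1(b) and Theorem 3.4 give the least $n>m$ that allows consistent scores.

| Number of factors $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| Gaussian data | 2 | 3 | 4 | 5 | 6 | 7 | 11 |
| Multivariate $t$ data | 3 | 5 | 7 | 8 | 9 | 11 | 16 |

The entries for $m=3,6,10$ in the last row depend on the boundary case $(n-m)^2=n+m$.

## 5 Discussion

The term $1/n^2$ in (1.1) is a real cost of combining a robust first step with OLS on the same data. The model itself does not impose it, and the Kendall's tau loadings can be kept if they are used as in (2.1). The obstacle in Theorem 3.4(b) is the randomness of the radius, and it persists for light-tailed $w_t$.

The results assume independent dates and pervasive factors. Under serial dependence the instruments in (2.1) need not be independent of the data to which they are applied. We do not claim that the constant in (3.1) is the best possible. Feasible confidence intervals would also need an estimate of $L^\top\Sigma_\epsilon L$, which we do not study.

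## Appendix: Proofs of main theorems

Define
$$x_t=\Xi^{1/2}g_t,\qquad \eta_t=\frac{Ae_t}{\sqrt{p\tau}},\qquad z_t=Ux_t+\eta_t=\frac{y_t}{w_t\sqrt{p\tau}}.$$
Let $X$, $G$ and $F$ have rows $x_t^\top$, $g_t^\top$ and $f_t^\top$. Let $N$ and $Z=UX^\top+N$ have columns $\eta_t$ and $z_t$, and let $W=\operatorname{diag}(w_t)$. Then
$$n\mathcal R=\min_H\|W^{-1}\hat FH-X\|_F^2.$$
The eigenvalues of $\Xi$ are bounded away from zero and infinity, and $X^\top X/n=\Xi+o_p(1)$ when $n\to\infty$. We begin with five lemmas.

**Lemma A.1.** *We have $\mathbb E\|N^\top N-I_n\|_F^2\le Cn^2/p$. For every fixed matrix $R$, $\mathbb E\|R^\top\eta_t\|^2\le C\|R\|_F^2/p$. In particular $\mathbb E\|N^\top U\|_F^2\le Cn/p$.*

*Proof.* The $\eta_t$ are independent centered Gaussian vectors whose covariance $\Sigma_\eta$ has trace one and norm at most $C/p$. This gives the second claim. The first follows from $\operatorname{Var}\|\eta_t\|^2=2\operatorname{tr}\Sigma_\eta^2$ and $\mathbb E(\eta_s^\top\eta_t)^2=\operatorname{tr}\Sigma_\eta^2\le C/p$ for $s\neq t$. ∎

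**Lemma A.2.** *If $n\to\infty$ and the $n\times m$ matrix $D$ has $\|D\|_F=o_p(\sqrt n)$, then*
$$\min_H\|(X+D)H-X\|_F^2=(1+o_p(1))\|(I-P_X)D\|_F^2.$$

*Proof.* Write $P_XD=XB$, so that $B=o_p(1)$, and put $D_1=(I-P_X)D(I+B)^{-1}$. Then $X+D$ and $X+D_1$ have the same column space. The minimum is therefore that of $\|X(H-I)\|_F^2+\|D_1H\|_F^2$. It is attained at
$$H_*=(X^\top X+D_1^\top D_1)^{-1}X^\top X=I+o_p(1),$$
and it lies between $\|D_1H_*\|_F^2$ and $\|D_1\|_F^2$. ∎

**Lemma A.3.** *Let Assumptions A–C hold and $n,p\to\infty$. RTS and the block estimators are consistent, spanned by the data, and $\gamma$-stable for some $\gamma$. For RTS, $K=\mathbb E\hat K$ satisfies $\|\Pi K\Pi\|\le C/p$, and $\lambda_m(\hat K)\ge c$ with probability tending to one. Also $\mathcal E=O_p(1/n+1/p^2)$ for RTS.*

*Proof.* Let $\hat S$ be $\hat K$ or the average of block projectors, and let $S=\mathbb E\hat S$. Then $0\preceq\hat S\preceq I$. Replacing one observation changes $\hat S$ by at most $C/n$ in Frobenius norm. The Efron–Stein inequality gives $\mathbb E\|\hat S-S\|_F^2\le C/n$.

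A difference of independent spherical vectors is spherical, so $y_1-y_2$ and $z_1$ have identically distributed directions. Hence $K=\mathbb E(z_1z_1^\top/\|z_1\|^2)$. In the block case $S\succeq K$. In both cases, for large $p$,
$$U^\top SU\succeq U^\top KU=\mathbb E\frac{x_1x_1^\top}{1+\|x_1\|^2}+o(1)\succeq 2cI_m.$$

Let $v$ be a unit vector with $U^\top v=0$. Since $\operatorname{Cov}(z_1)\succeq cI/p$, we have $\mathbb E\|z_1\|^{-4}\le C$, and so
$$v^\top Kv\le\{\mathbb E(v^\top\eta_1)^4\,\mathbb E\|z_1\|^{-4}\}^{1/2}\le C/p.$$
In the block case let $Z_h$ and $N_h$ be the first $h$ columns of $Z$ and $N$. By Lemma A.1, $Z_h^\top Z_h\succeq N_h^\top\Pi N_h=I+o_p(1)$. Thus, uniformly in $v$,
$$v^\top Sv\le2\mathbb E\|N_h^\top v\|^2+\mathbb P\{\lambda_h(Z_h^\top Z_h)<1/2\}\to0.$$

In both cases $\|S\Pi\|^2\le\|\Pi S\Pi\|\to0$, so $\hat S=U(U^\top SU)U^\top+o_p(1)$ in spectral norm. By Weyl's inequality, $\lambda_{m+1}(\hat S)=o_p(1)$, and $\lambda_m(\hat S)\ge c$ with probability tending to one. On that event the leading eigenvectors lie in the range of $\hat S$, hence in the span of the data. The Davis–Kahan theorem gives consistency. It also gives stability, because dropping the terms that involve $y_t$ changes $\hat S$ by at most $C/n$.

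The rate for $\mathcal E$ is due to HKYZ, and follows quickly here. The matrices $K$ and $LL^\top+\Sigma_\epsilon$ have the same eigenvectors, in the same order (Han and Liu, 2018). By Davis–Kahan, their leading eigenspace is within $O(1/p)$ of $\mathrm{col}(L)$ and within $O_p(n^{-1/2})$ of $\mathrm{col}(\hat L)$. ∎

For the last two lemmas put $k=n-m$. Then $(n-m)^2-(n+m)$ has the sign of $k(k+1)/2-n$. Let $\mathcal M$ be the manifold of positive semidefinite $n\times n$ matrices of rank $m$. It has codimension $k(k+1)/2$ among symmetric matrices. Define
$$\Phi(\Lambda,\psi)=\Lambda+\operatorname{diag}(\psi),\qquad(\Lambda,\psi)\in\mathcal M\times(0,\infty)^n.$$
Let the columns of the $n\times k$ matrix $Q$ be a basis of $\ker\Lambda$, and let $q_t^\top$ be its rows. The tangent space of $\mathcal M$ at $\Lambda$ is $\{\Delta=\Delta^\top:Q^\top\Delta Q=0\}$. So the kernel of $d\Phi$ corresponds to the linear relations $\sum_ta_tq_tq_t^\top=0$. The derivative is onto exactly when the $q_tq_t^\top$ span all symmetric $k\times k$ matrices, and we then call the point *regular*. Write $\operatorname{off}(\Delta)$ for $\Delta$ with its diagonal set to zero.

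**Lemma A.4.** *Let $k(k+1)/2>n$ or $(n,m)=(3,1)$. Let $\mathcal B$ be the set of $n\times m$ matrices with rows in the closed unit ball. For almost every $B\in\mathcal B$ there is a finite $C(B)$ such that*
$$\|B_1B_1^\top-BB^\top\|_F\le C(B)\,\|\operatorname{off}(B_1B_1^\top-BB^\top)\|_F\qquad\text{for all }B_1\in\mathcal B.$$

*Proof.* We use the theorem of Bekker and ten Berge (1997). If $(n-m)^2>n+m$, then for almost every $(B,\psi)\in\mathbb R^{n\times m}\times(0,\infty)^n$, the equation
$$BB^\top+\operatorname{diag}\psi=B_1B_1^\top+\operatorname{diag}\psi_1,$$
with $(B_1,\psi_1)$ in the same set, forces $\psi_1=\psi$. By Fubini's theorem, for almost every $B\in\mathcal B$ this holds for some $\psi$ with all entries above 2. For such $B$ and any $B_1\in\mathcal B$, equality of the off-diagonal entries implies $B_1B_1^\top=BB^\top$. For $(n,m)=(3,1)$ the same conclusion follows from $b_1^2=(b_1b_2)(b_1b_3)/(b_2b_3)$ and its permutations.

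Rank-one matrices span the symmetric matrices, and $n\le k(k+1)/2$. So the $q_tq_t^\top$ are linearly independent for some $Q$, and hence for almost every $Q$. This property depends only on $\mathrm{col}(Q)$. It therefore holds at $\Lambda=BB^\top$ for almost every $B$.

Fix a $B$ of rank $m$ with both properties. If no $C(B)$ existed, there would be nonzero $\Delta_i=B_iB_i^\top-BB^\top$ with $\|\operatorname{off}\Delta_i\|_F/\|\Delta_i\|_F\to0$. Compactness and uniqueness force $\Delta_i\to0$. A limit point of $\Delta_i/\|\Delta_i\|_F$ is then a nonzero diagonal matrix tangent to $\mathcal M$. This contradicts the independence of the $q_tq_t^\top$. ∎

**Lemma A.5.** *Let $k(k+1)/2<n$, or let $k(k+1)/2=n$ with $k\ge3$. Then $\Phi$ has two regular points $(\Lambda_1,\psi_1)$ and $(\Lambda_2,\psi_2)$ with the same image and with $\mathrm{col}(\Lambda_1)\ne\mathrm{col}(\Lambda_2)$.*

*Proof.* It suffices to find two distinct regular points with the same image arbitrarily near a point at which all $q_t\ne0$. Indeed, $\Lambda_1-\Lambda_2$ is then a nonzero diagonal matrix. A common column space would contain a coordinate vector, which is impossible near such a point.

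*Case $k(k+1)/2<n$.* Choose nonzero $q_t$ such that the $q_tq_t^\top$ span the symmetric matrices. Take any $\Lambda\in\mathcal M$ with kernel $\mathrm{col}(Q)$, and any $\psi$. This point is regular, and the fibre through it has dimension $n-k(k+1)/2\ge1$. Nearby points of the fibre are regular too.

*Case $k(k+1)/2=n$, $k\ge3$.* We construct a point where $\Phi$ folds. Let $J=\operatorname{diag}(1,\dots,1,-1)$, and consider the vectors $q=(u^\top,1)^\top$ with $u$ a unit vector in $\mathbb R^{k-1}$. They satisfy $q^\top Jq=0$. Comparing $u$ with $-u$ shows that a quadratic form vanishing on all of them is a multiple of $J$. So the matrices $qq^\top$ span the hyperplane $J^\perp$, which has dimension $n-1$.

Choose $u_1,\dots,u_{n-1}$ that give a basis of $J^\perp$. Since $k\ge3$, there is a unit vector $u_n$ different from all of them. The resulting $Q$ has rank $k$, because $J^\perp$ contains the positive definite matrix $\operatorname{diag}(1,\dots,1,k-1)$. Up to scale there is exactly one relation $\sum_ta_tq_tq_t^\top=0$, and at least two of its coefficients are nonzero.

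Put $\Delta=\operatorname{diag}(a)$, so that $Q^\top\Delta Q=0$. The symmetric matrix $\Delta QJQ^\top\Delta$ has range in $\mathrm{col}(Q)^\perp$. It is nonzero, since its $(s,t)$ entry is $a_sa_t(u_s^\top u_t-1)$. We can therefore choose $\Lambda\in\mathcal M$ with kernel $\mathrm{col}(Q)$ whose pseudo-inverse satisfies
$$\operatorname{tr}(\Lambda^+\Delta QJQ^\top\Delta)\ne0.\tag{A.1}$$

Write $\Lambda=BB^\top$ and set $\dot B=(I-P_B/2)\Delta B(B^\top B)^{-1}$. From $(I-P_B)\Delta(I-P_B)=0$ we get $B\dot B^\top+\dot BB^\top=\Delta$. For any positive $\psi$, the curve
$$\theta(s)=\big((B+s\dot B)(B+s\dot B)^\top,\ \psi-sa\big)$$
thus has nonzero velocity and satisfies $\Phi(\theta(s))=\Phi(\theta(0))+s^2\dot B\dot B^\top$.

At $\theta(0)$ the derivative $d\Phi$ has a one-dimensional kernel, and its image is the hyperplane orthogonal to $QJQ^\top$. The inner product of $QJQ^\top$ with $\dot B\dot B^\top$ is the trace in (A.1). So $(\Phi\circ\theta)''(0)$ is not in the image of $d\Phi$.

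In local coordinates centered at $\theta(0)$ and its image, write $\Phi(r,v)=(r,\varphi(r,v))$ with $v$ scalar. We have shown that $\varphi_v=0$ and $\varphi_{vv}\ne0$ at the origin. By the Morse lemma with parameters, further changes of coordinates give $\Phi(r,v)=(r,v^2)$. This is Whitney's fold (Golubitsky and Guillemin, 1973, Chapter III). For small $v\ne0$, the points $(0,\pm v)$ are regular and have the same image. ∎

### Proof of Theorem 3.1

We first use consistency alone. Put $\Gamma=\hat L/\sqrt p$ and $M=U^\top\Gamma$. Then $M^\top M=I+o_p(1)$, and
$$\Gamma M^{-1}=U+R,\qquad U^\top R=0,\qquad \|R\|_F^2=(1+o_p(1))\mathcal E.\tag{A.2}$$
The matrix $W^{-1}\hat F=\sqrt\tau Z^\top\Gamma$ has the same column space as
$$Z^\top(U+R)=X+D,\qquad D=N^\top(U+R).$$
Since $n^2/p\to0$, Lemma A.1 gives $\|N^\top N-I\|=o_p(1)$ and $\|N^\top U\|_F=o_p(n^{-1/2})$. Hence $\|D\|_F=o_p(1)$, and Lemma A.2 yields
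$$n\mathcal R=(1+o_p(1))\|(I-P_X)D\|_F^2.\tag{A.3}$$

Now use the span condition to write $U+R=ZT$ for an $n\times m$ matrix $T$. Multiplying by $U^\top$ and by $\Pi$ gives
$$(X+N^\top U)^\top T=I_m,\qquad R=\Pi NT.$$
Because $\|N^\top\Pi N-I\|=o_p(1)$, the second equation gives $\|T\|_F^2=(1+o_p(1))\mathcal E$. The first then gives $1/n=O_p(\mathcal E)$. Since $D=N^\top U+N^\top\Pi NT$, it follows that $\|D-T\|_F=o_p(\mathcal E^{1/2})$. Therefore
$$\|D\|_F^2=(1+o_p(1))\mathcal E,\qquad X^\top D=I_m+o_p\big((n\mathcal E)^{1/2}\big).\tag{A.4}$$
Consequently
$$\|P_XD\|_F=\|(X^\top X)^{-1/2}X^\top D\|_F=\big(\operatorname{tr}\Xi^{-1}/n\big)^{1/2}+o_p(\mathcal E^{1/2}).$$
Substituting $\|(I-P_X)D\|_F^2=\|D\|_F^2-\|P_XD\|_F^2$ into (A.3) proves the theorem. ∎

### Proof of Theorem 3.2

Equations (A.2) and (A.3) hold in both cases. In case (ii) we apply Lemma A.1 conditionally on $L$ and use $\Xi\to V$ in probability.

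*Step 1: stability bounds the bias.* The rows of $D$ are $d_t^\top$, with $d_t=(M^{-1})^\top\Gamma^\top\eta_t$. With probability tending to one,
$$n\|d_t\|\le n\|M^{-1}\|\,\|\hat P\eta_t\|\le\|M^{-1}\|\big(\gamma\|\eta_t\|+n\|\hat P_{(t)}\eta_t\|\big)\qquad\text{for all }t.$$
Here $\|M^{-1}\|$ and $\max_t\|\eta_t\|$ tend to one in probability. Since $\hat P_{(t)}$ is independent of $\eta_t$, we also have $n^2\mathbb E\|\hat P_{(t)}\eta_t\|^2\le Cn^2/p\to0$. Thus $\xi_t=(n\|d_t\|-\gamma)_+$ satisfies
$$\frac1n\sum_t\xi_t^2=o_p(1).\tag{A.5}$$
In particular $\|D\|_F^2=O_p(1/n)$.

*Step 2: the bias is correlated with the factors.* We claim that
$$X^\top D=I_m+o_p(1).\tag{A.6}$$
In case (i), Step 1 and the first part of (A.4) give $n\mathcal E=O_p(1)$. The second part of (A.4) then gives (A.6).

In case (ii), let $E=(e_1,\dots,e_n)$ and $\Upsilon=LV^{-1}-EG$. Given $(G,W)$, the matrices $\Upsilon$ and $LG^\top+E$ are jointly Gaussian with independent rows. The cross-covariance within a row is $V^{-1}VG^\top-G^\top=0$. Hence $\Upsilon$ is conditionally independent of the data, and so of $\Gamma$. Its rows are centered with covariance $V^{-1}+G^\top G$, so $\|\Gamma^\top\Upsilon\|_F=O_p(\sqrt n)$. Therefore
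$$\Xi^{1/2}V^{-1}\Xi^{1/2}-D^\top X=p^{-1/2}(U+R)^\top\Upsilon\,\Xi^{1/2}=O_p\big(\sqrt{n/p}\big),$$
which proves (A.6).

*Step 3: the average error.* By (A.6), $nP_XD=X(\Xi^{-1}+o_p(1))$. So (A.3) becomes
$$n^2\mathcal R=\frac1n\sum_t\|nd_t-\Xi^{-1/2}g_t\|^2+o_p(1).$$
Each term satisfies $\|nd_t-\Xi^{-1/2}g_t\|+\xi_t\ge(\|\Xi^{-1/2}g_t\|-\gamma)_+$. Minkowski's inequality, (A.5) and the law of large numbers give (3.1). The expectation in (3.1) stays above a positive constant, because $\|\Xi\|$ is bounded and $g$ has unbounded support.

*Step 4: a positive fraction of the dates.* Put $\bar x_t=x_t+d_t$. For any $H$, let $B=n(\sqrt\tau\,\Xi^{1/2}HM^\top-I)$. Then
$$r_t:=n\,\Xi^{1/2}(H\hat f_t-f_t)/w_t=B\bar x_t+nd_t.$$
Fix a small $\delta>0$. The constants below do not depend on it. With probability tending to one,
$$\frac1n\sum_t\bar x_t\bar x_t^\top\succeq cI,\qquad \frac1n\sum_t\|x_t\|^4\le C,\qquad\frac1n\sum_t\xi_t^2\le\delta.$$
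On this event, by the Cauchy–Schwarz inequality, every set $\mathcal J$ of at most $\delta n$ dates satisfies
$$\frac1n\sum_{t\in\mathcal J}\big(\|\bar x_t\|^2+n^2\|d_t\|^2\big)\le C\sqrt\delta.$$

Suppose that some $H$ has $\|r_t\|\le\delta$ for all $t$ outside such a set. For small $\delta$,
$$\frac c2\|B\|_F^2\le\frac1n\sum_{t\notin\mathcal J}\|B\bar x_t\|^2=\frac1n\sum_{t\notin\mathcal J}\|r_t-nd_t\|^2\le C.$$
So $B$ is bounded, and $n^2\mathcal R\le n^{-1}\sum_t\|r_t\|^2\le\delta^2+C\sqrt\delta$. For sufficiently small $\delta$, (3.1) shows that this has probability tending to zero. ∎

### Proof of Corollary 3.1

(a) Lemma A.3 verifies the hypotheses of Theorems 3.1 and 3.2. For RTS it also gives $\mathcal E=O_p(1/n)$, so $\mathcal R\asymp n^{-2}$.

If $\hat H$ is permutation invariant, the variables $\|\hat H\hat f_t-f_t\|/w_t$ are exchangeable. By Theorem 3.2, each is at least $c/n$ with probability at least $c-o(1)$. Choose $a>0$ with $\limsup\mathbb P(w_t<a)\le c/2$. Then $\|\hat H\hat f_t-f_t\|\ge ac/n$ with probability at least $c/2-o(1)$.

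(b) When $W=I$, the PCA scores span the leading $m$-dimensional eigenspace of $Z^\top Z$. Lemma A.1 gives
$$\|Z^\top Z-XX^\top-I_n\|_F=O_p(n/\sqrt p).\tag{A.7}$$
The matrix $XX^\top+I_n$ has leading eigenspace $\mathrm{col}(X)$ and eigengap $\lambda_m(X^\top X)\asymp n$. By Davis–Kahan, $\|P_{\hat F}-P_X\|=O_p(p^{-1/2})$. Hence $\mathcal R\le\|P_{\hat F}-P_X\|^2\|X\|_F^2/n=O_p(1/p)$. ∎

### Proof of Theorem 3.3

(a) Let $\hat K_j$ be the Kendall's tau matrix of $\mathcal I_j$, and define $\Gamma_j$, $M_j$ and $R_j$ as in (A.2). Put $\rho^2=1/n+1/p^2$. By Lemma A.3, $\|R_j\|_F=O_p(\rho)$. Since $\hat H=(L^\top L/p)^{-1/2}M_0$, we get $\hat H^\top V\hat H\to I_m$. Substitution in (2.1) gives
$$\frac{\Xi^{1/2}\hat H\tilde f_t}{w_t}=(I+R_j^\top R_0)^{-1}\big(x_t+U^\top\eta_t+R_j^\top\eta_t\big),\qquad\frac{\Xi^{1/2}f_t^\circ}{w_t}=x_t+U^\top\eta_t.$$
The difference of these two vectors is
$$(I+R_j^\top R_0)^{-1}\big\{R_j^\top\eta_t-R_j^\top R_0(x_t+U^\top\eta_t)\big\}.\tag{A.8}$$

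Because $t\notin\mathcal I_j$, Lemma A.1 applies conditionally on $R_j$. It gives $\|R_j^\top\eta_t\|^2=O_p(\rho^2/p)$, for each $t$ and on average.

Next, $R_j^\top R_0=R_j^\top\Gamma_0M_0^{-1}$ and $\lambda_m(\hat K_0)\,\Gamma_0\Gamma_0^\top\preceq\hat K_0$. Hence
$$\|R_j^\top R_0\|_F^2\le O_p(1)\operatorname{tr}(R_j^\top\hat K_0R_j).$$
The matrices $R_j$ and $\hat K_0$ are independent, and $R_j=\Pi R_j$. By Lemma A.3, the conditional mean of the trace given $R_j$ is
$$\operatorname{tr}(R_j^\top\Pi K\Pi R_j)\le C\|R_j\|_F^2/p.$$
So $\|R_j^\top R_0\|_F^2=O_p(\rho^2/p)$.

Since $\mathbb E\|x_t+U^\top\eta_t\|^2\le C$, the squared norm of (A.8) is $O_p(\rho^2/p)$, for each $t$ and on average. The remaining claims follow because $w_t=O_p(1)$ and the vectors $\sqrt p\,U^\top\eta_t$ are i.i.d. $N(0,U^\top\Sigma_\epsilon U/\tau)$.

(b) Given $(Z,W)$, the $x_t$ are independent Gaussian vectors with covariance
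$$\big(\Xi^{-1}+p\tau U^\top\Sigma_\epsilon^{-1}U\big)^{-1}\succeq\sigma^2I_m,\qquad\sigma^2=\big\{\|\Xi^{-1}\|+p\tau/\lambda_p(\Sigma_\epsilon)\big\}^{-1}.$$
We have $n\mathcal R=\|(I-P_{W^{-1}\hat F})X\|_F^2$. Under the conditioning, $I-P_{W^{-1}\hat F}$ is a fixed projector of rank at least $n-m$. By Anderson's inequality, $n\mathcal R$ is stochastically at least $\sigma^2\chi^2_{m(n-m)}$. The law of large numbers finishes the proof. ∎

### Proof of Theorem 3.4

(a) Let $B$ have rows $b_t^\top$, where $b_t=x_t/(1+\|x_t\|^2)^{1/2}$, and let $\hat B$ have rows $\hat b_t^\top$. The bound (A.7) does not involve $W$, so it holds here too. For $s\neq t$ it gives
$$\frac{y_s^\top y_t}{\|y_s\|\|y_t\|}=b_s^\top b_t+O_p(p^{-1/2}),\qquad\|z_t\|b_t=x_t+O_p(p^{-1/2}).$$
Since $B$ is feasible in (2.2), we get $\|\operatorname{off}(\hat B\hat B^\top-BB^\top)\|_F=O_p(p^{-1/2})$.

For large $p$, the densities of $X$ are bounded by a multiple of one fixed Gaussian density. The map $X\mapsto B$ is a diffeomorphism onto the interior of $\mathcal B$. Hence the least constant $C(B)$ in Lemma A.4 and $\|(B^\top B)^{-1}\|$ are both $O_p(1)$.

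Lemma A.4 now gives $\hat B\hat B^\top=BB^\top+O_p(p^{-1/2})$. Multiplying on the right by $B(B^\top B)^{-1}$ shows that $\hat BH=B+O_p(p^{-1/2})$ for some $H$. As $\check f_t/w_t=\sqrt\tau\|z_t\|\hat b_t$, we conclude that $\mathcal R=O_p(1/p)$.

(b) Draw an infinite sequence of i.i.d. $N(0,V)$ loading rows, and let $L$ consist of the first $p$. Given $(F,W)$, the rows of the data matrix are i.i.d. $N(0,\Omega)$, where
$$\Omega=\Phi(\theta),\qquad\theta=\big(FVF^\top,(w_1^2,\dots,w_n^2)\big).$$
So the conditional law of any estimator given $\theta$ depends only on $\Omega$.

The law of $\theta$ does not depend on $p$. It has a positive density on $\mathcal M\times(0,\infty)^n$, because $(F,W)$ has a positive density and $F\mapsto FVF^\top$ is a submersion from the full-rank matrices onto $\mathcal M$.

Take small neighborhoods $O_1$ and $O_2$ of the two points in Lemma A.5, consisting of regular points. Choose them so that the column spaces arising in $O_1$ are at distance at least $2\delta>0$ from those arising in $O_2$. Each measure
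$$\mu_i=\mathbb P(\theta\in O_i,\ \Omega\in\cdot\,),\qquad i=1,2,$$
has a density that is positive almost everywhere on a neighborhood of the common image. Their minimum $\mu_1\wedge\mu_2$ therefore has mass $\alpha>0$.

No subspace is at distance less than $\delta$ from both families of column spaces. Hence, for every $p$ and every estimator, $\mathrm{col}(\hat F)$ is at distance at least $\delta$ from $\mathrm{col}(F)$ with probability at least $\alpha$.

Almost every loading sequence satisfies Assumption B. Suppose that $\mathcal R\to0$ in probability along each such sequence. By dominated convergence the same would hold with random loadings. The law of $(F,W)$ is fixed and $F$ has full rank, so $\mathrm{col}(\hat F)$ would converge in probability to $\mathrm{col}(F)$. This is a contradiction. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

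Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications* 264, 255–263.

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Connor, G. and Korajczyk, R. A. (1986). Performance measurement with the arbitrage pricing theory: a new framework for analysis. *Journal of Financial Economics* 15, 373–394.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *Proceedings of FOCS 2015*, 650–669.

Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Annals of Statistics* 46, 1383–1414.

Fortin, A.-P., Gagliardini, P. and Scaillet, O. (2023). Latent factor analysis in short panels. arXiv:2306.14004.

Golubitsky, M. and Guillemin, V. (1973). *Stable Mappings and Their Singularities*. Springer.

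Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69, 383–393.

Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. *Journal of the American Statistical Association* 113, 252–268.

Harman, H. H. and Jones, W. H. (1966). Factor analysis by minimizing residuals (minres). *Psychometrika* 31, 351–368.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *Journal of Business & Economic Statistics* 40, 302–312. arXiv:1908.04957.

Jones, C. S. (2001). Extracting factors from heteroskedastic asset returns. *Journal of Financial Economics* 62, 293–325.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29, 105–113.

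Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. *Linear Algebra and its Applications* 70, 1–7.

Wilson, E. B. and Worcester, J. (1939). The resolution of six tests into three general factors. *Proceedings of the National Academy of Sciences* 25, 73–77.

Yan, Y., Chen, Y. and Fan, J. (2024). Inference for heteroskedastic PCA with missing data. *Annals of Statistics* 52, 729–756.

Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *Journal of Multivariate Analysis* 101, 2060–2077.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics* 50, 53–80.
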